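# Approximation ability of Transformer networks for mixed smooth Besov functions of long inputs: optimal size and token extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformer networks are designed for long inputs, but the known error bounds on mixed smooth Besov spaces treat the input length $l$ as a constant. Their prefactors are unspecified, and even their explicit part asks for $l^{\Omega(\log(1/\varepsilon))}$ weights at accuracy $\varepsilon$. We prove bounds whose constants do not depend on $l$. For smoothness $\alpha<1$, three Transformer blocks with $\mathrm{poly}(1/\varepsilon)\log(2l)$ bounded weights approximate the unit ball of $MB^\alpha_{p,q}$ in $L^r$ for finite $r\le p$. For $p=r=\infty$ and fixed small $\varepsilon$, the number of weights they need has exact order $\sqrt{l\log l}$. In an explicit range of parameters we also determine the dependence on $\varepsilon$. For long inputs the optimal sizes are $\varepsilon^{-\kappa/2}$ in $L^r$ and $\sqrt l\,\varepsilon^{-\kappa/2}$ in $L^\infty$, up to logarithms, where $\kappa=\max(2,1/\alpha)$. Fully connected networks with any activation need at least order $\varepsilon^{-2}$ and $l$ weights, respectively, so parameter sharing can give a polynomial advantage. The restriction $\alpha<1$ is necessary. We also derive estimation rates that depend only logarithmically on $l$, and the exact order of the number of tokens that must be extracted.

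## 1 Introduction

Transformer networks (Vaswani et al., 2017) are the standard model for sequences. They apply the same weights to every token, so one expects their size to grow slowly with the input length. This paper determines how slowly, for targets of mixed smoothness.

For fully connected networks in a fixed dimension, the relation between size and accuracy is well understood. Yarotsky (2017, 2018), Siegel (2023) and Nagler (2026) obtained optimal rates on isotropic classes. Suzuki (2019) and Suzuki & Nitanda (2021) showed that mixed or anisotropic smoothness can remove the dimension from the main exponent. For mixed smoothness $\alpha$ in $D$ variables, Yang & Fan (2026) proved the bound $C_D(WL)^{-2\alpha}(\log W\log L)^{(D-1)(2\alpha+1)}$ at width $W$ and depth $L$. It is nearly optimal for fixed $D$, but gives no information until the network is exponentially large in $D$. Bounds with mild dependence on $D$ are known under summability conditions on the Fourier transform (Barron, 1993; Krieg, 2024), which functions of low smoothness need not satisfy.

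For Transformers, Yun et al. (2020) proved universality. Lai & Sun (2026) and He et al. (2026) gave rates on Hölder classes, and rates for fully connected networks transfer to Transformers (arXiv:2612.42868). Takakura & Suzuki (2023) allow infinitely many tokens, but require the smoothness to increase as tokens become less important. Edelman et al. (2022) and Sanford et al. (2023) found logarithmic dependence on the length for particular sparse tasks.

The closest work is Anonymous (n.d.), whose function class and layers we use. Its Theorem 1 approximates the mixed smooth Besov ball on $l$ tokens of dimension $d$ with $\lceil\log_2l\rceil$ blocks. The width is at least $(dl/k)^k$, where $k\ge\alpha^{-1}\log_2(1/\varepsilon)$, and the implied constant depends on $dl$. Even if that constant were one, the size would be $l^{\Omega(\log(1/\varepsilon))}$ for $l\ge1/\varepsilon$.

In this paper we replace that bound by one that is polynomial in $1/\varepsilon$ and logarithmic in $l$, or of order $\sqrt{l\log l}$ for the uniform norm. The proof has three steps. First, an analytic continuation argument shows that interactions among $O(\log(1/\varepsilon))$ variables suffice. Second, random sampling reduces the approximant to a sum of $N$ Haar functions. Third, we store the sum in about $\sqrt N$ shared weights. Each token decodes its own terms from this table and obtains their arguments by attention.

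Our contributions are as follows.

1. For $\alpha<1$ we prove approximation bounds with constants independent of $l$ (Theorem 1), and we show that they fail for $\alpha\ge1$ (Theorem 3).
2. We prove lower bounds that give the optimal dependence on $l$ in the uniform norm and, in an explicit parameter range, the optimal exponent of $\varepsilon$. They also separate Transformers polynomially from fully connected networks (Theorem 2 and Corollary 1).
3. We remove $dl$ from the power of the logarithm in the estimation error (Theorem 4), and we show that order $\varepsilon^{-2}$ tokens are necessary and sufficient in $L^2$ (Theorem 5).

## 2 Notations and problem settings

An input is $x=(x_1,\dots,x_l)\in\Omega=([0,1]^d)^l$, and $D=dl$. We write $[m]=\{1,\dots,m\}$ and $u_+=\max(u,0)$. Throughout,
$$1\le p,r\le\infty,\quad 0<q\le\infty,\quad 0<\varepsilon\le\tfrac12,$$
$$\delta=(1/p-1/r)_+,\qquad K=\log_2(1/\varepsilon),\qquad\lambda=\log_2(l/\varepsilon).$$
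The constants $c,C$ and those in $\lesssim$ and $O(\cdot)$ may depend on $\alpha,p,q,r,d$ and on the parameter $\beta$ of Section 3. **They never depend on $l$, $\varepsilon$ or the sample size.**

### 2.1 Mixed smooth Besov space

**Definition 1.** Let $\alpha>0$. For $e\subseteq[D]$, let $\Delta^e_h$ be the product of the differences of order $\lfloor\alpha\rfloor+1$ with steps $h_i$ in the variables $i\in e$. It is set to zero where an argument leaves $\Omega$. Put
$$w^e(f,t)=\sup_{|h_i|\le t_i}\|\Delta_h^ef\|_p,\qquad |f|_e=\Big\|w^e(f,t)\prod_{i\in e}t_i^{-\alpha}\Big\|_{L^q((0,1]^e,\;dt/\prod t_i)},$$
and $|f|_\emptyset=\|f\|_p$. The unit ball of $MB^\alpha_{p,q}$ is
$$MU^\alpha_{p,q}=\Big\{f:\sum_{e\subseteq[D]}|f|_e\le1\Big\}.$$

This is the norm of Anonymous (n.d.). Its exact form matters here, because norm equivalences have constants that depend on $l$. For a smoothness vector with entries in $(0,1)$, the ball is contained in the ball for the smallest entry, so our upper bounds cover that case too.

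### 2.2 Transformer networks

**Definition 2.** Token $i$ is embedded as $z_i=(x_i,\,i/l,\,0,\dots,0)\in\mathbb R^W$, where $W\ge d+2$. A dense layer and an attention layer act, respectively, by
$$z_i\mapsto z_i+M(z_i)_++b,$$
$$z_i\mapsto z_i+\sum_{h=1}^HM_O^h\sum_{j=1}^l\frac{\exp\langle M_K^hz_j,M_Q^hz_i\rangle}{\sum_{j'}\exp\langle M_K^hz_{j'},M_Q^hz_i\rangle}\,M_V^hz_j.$$
A block is an attention layer followed by dense layers. The class $\mathbf{TN}(L,T,W,H,S,B)$ consists of the networks with $T\ge1$ blocks, at most $L$ dense layers in total, and at most $S\ge1$ nonzero weights and biases, all bounded in modulus by $B\ge1$. The output is the last coordinate of the first token.

Anonymous (n.d.) uses an $l$-dimensional positional encoding and counts its entries as weights. Ours is the fixed scalar $i/l$ and, like the fixed encoding of Vaswani et al. (2017), is not counted. Counting it would add $l$ to $S$.

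## 3 Approximation error analysis

We measure accuracy by
$$R_r(\mathcal F,\mathcal H)=\sup_{f\in\mathcal H}\inf_{g\in\mathcal F}\|f-g\|_r.$$
For $0\le\beta\le\alpha<1$ define
$$\mu(\beta)=2^{1/p-1}\Big(\frac{\alpha q}{2^{\alpha q}-1}\Big)^{1/q}\,\big\|(2^{-(\alpha-\beta)j})_{j\ge0}\big\|_{\ell^{q'}}.$$
Here $1/q'=(1-1/q)_+$, and the middle factor is $2^{-\alpha}$ when $q=\infty$.

**Theorem 1 (Approximation ability on long inputs).** *Let $0<\alpha<1$, and consider either of the following cases.*

*(i) $r\le p$. In this case $\kappa$ denotes a sufficiently large constant depending only on $\alpha,p,q$.*

*(ii) $r\ge2$ and $\mu(\beta)<1$ for some $\beta\in(\delta,\alpha]$. In this case $\kappa=\max(2,1/\beta)$.*

*Put $N=K^4\varepsilon^{-\kappa}$ if $r<\infty$, and $N=K^4\varepsilon^{-\kappa}l$ if $r=\infty$. Then, for all $l$ and $\varepsilon$,*
$$R_r\big(\mathbf{TN}(L,3,W,H,S,1),\,MU^\alpha_{p,q}\big)\le\varepsilon$$
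*for hyper-parameters with $L,W,H\lesssim S$ that can be chosen in either of two ways:*

*(a) $S\lesssim N+\lceil N/l\rceil K\lambda$ and $L\lesssim K\lambda$;*

*(b) $S\lesssim\sqrt{NK\lambda}+\lceil N/l\rceil K\lambda$.*

Choice (a) has polylogarithmic depth, as in Anonymous (n.d.). Choice (b) uses depth to save weights.

**Theorem 2 (Lower bounds).** *Let $0<\alpha<1$. There is a constant $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$.*

*(a) If $R_r(\mathbf{TN}(L,T,W,H,S,B),MU^\alpha_{p,q})\le\varepsilon$, then*
$$S^2\,T\log(1+B)\gtrsim\begin{cases}\varepsilon^{-1/\alpha}+\min(l,\varepsilon^{-2}),&r<\infty,\\ l\,\big(\varepsilon^{-1/\alpha}+\min(l,\varepsilon^{-2})+\log l\big),&r=\infty.\end{cases}$$

*(b) There is $f\in MU^\alpha_{p,q}$ such that every $g$ with $\|f-g\|_r\le\varepsilon$ depends on $\gtrsim\min(l,\varepsilon^{-2})$ tokens if $r<\infty$, and on $\gtrsim l$ tokens if $r=\infty$. A fully connected network with any activation and depth therefore needs at least this many nonzero weights.*

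Let $S_r^*(\varepsilon,l)$ be the least $S$ for which error $\varepsilon$ is attainable with $T=3$ and $B=1$. Larger constants in place of $3$ and $1$ give the same conclusions.

**Corollary 1 (Optimal size).** *Let $0<\alpha<1$ and $\varepsilon\le\varepsilon_0$.*

*(a) For $p=\infty$, any $q$ and fixed $\varepsilon$, the size $S^*_\infty(\varepsilon,l)$ has exact order $\sqrt{l\log l}$ as $l\to\infty$.*

*(b) Suppose case (ii) holds with $\beta\ge\min(\alpha,1/2)$, so that $\kappa=\max(2,1/\alpha)$. For $l\ge\varepsilon^{-\kappa}$,*
$$\varepsilon^{-\kappa/2}\lesssim S_r^*(\varepsilon,l)\lesssim\varepsilon^{-\kappa/2}\lambda^6\quad(r<\infty),$$
$$\sqrt l\,\varepsilon^{-\kappa/2}\lesssim S_r^*(\varepsilon,l)\lesssim\sqrt l\,\varepsilon^{-\kappa/2}\lambda^6\quad(r=\infty).$$

Evaluating $\mu$ shows that part (b) applies in the following cases, whenever $r\ge2$ and $\delta<\beta$.

| $p$ | $q$ | $\alpha$ | $\beta$ |
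|---|---|---|---|
| $p\ge3$ | $1$ | $(0,1)$ | $\alpha$ |
| $p\ge2$ | $1$ | $[0.1,1)$ | $\alpha$ |
| $p\ge2$ | $2$ | $[0.85,1)$ | $1/2$ |
| $\infty$ | $\infty$ | $[0.94,1)$ | $1/2$ |

In these cases, take $\alpha\ge1/2$, $r=2$ and $\varepsilon^{-2}\le l\le\mathrm{poly}(1/\varepsilon)$. Transformers then need $\varepsilon^{-1}$ weights up to logarithms, while fully connected networks need order $\varepsilon^{-2}$. The advantage remains polynomial for $\alpha>1/4$. In the uniform norm the comparison is $\sqrt{l\log l}$ against $l$, for $p=\infty$ and all $\alpha<1$ and $q$.

**Theorem 3 (The threshold $\alpha=1$).** *Let $\alpha\ge1$, and suppose that $R_r(\mathbf{TN}(L,T,W,H,S,B),MU^\alpha_{p,q})$ is below a sufficiently small absolute constant. Then $S^2T\log(1+B)\gtrsim l$. If $r\ge p$, then $S^2T\log(1+B)\gtrsim2^{dl}$.*

The proofs are in Appendix C.

**Remark 1.** The obstacle in Theorem 3 is that differences of order two or more vanish on multilinear polynomials. It disappears if the norm also controls first derivatives. For each $m\ge1$, the Sobolev ball $\{f:\sum_{\|\gamma\|_\infty\le m}\|\partial^\gamma f\|_\infty\le1\}$ lies in $MU^{0.95}_{\infty,\infty}$. It also contains, up to a constant factor, the linear and bilinear test functions of Appendix C. Corollary 1(b) therefore holds for it with $\kappa=2$.

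**Remark 2.** Corollary 1(b) needs some condition on the parameters. For $p=r=2$, $q=\infty$ and $\alpha<1/2$, we show in Appendix C that $\kappa=1/\alpha$ is not attainable uniformly in $l$. We do not determine the best exponent in case (i). For fixed $l$ and $\varepsilon\to0$, the bound of Yang & Fan (2026) is smaller than ours.

## 4 Estimation error analysis

We observe $n\ge2$ independent pairs $(X_i,Y_i)$ with $Y_i=f^\circ(X_i)+\xi_i$. The law $P_X$ of $X_i$ has density at most $R$, and $\xi_i\sim N(0,\sigma^2)$ is independent of $X_i$. The target satisfies $f^\circ\in MU^\alpha_{p,q}$ and $\|f^\circ\|_\infty\le F$, where $F\ge1$. Let $\hat f$ be the least squares estimator over a class $\mathbf{TN}$ with outputs clipped to $[-F,F]$. Constants may now also depend on $R,F,\sigma$.

**Theorem 4.** *Assume either case of Theorem 1 with $r=2$. Use choice (a) with $\varepsilon=\min(1/2,n^{-1/(2+\kappa)})$. Then, for every $l$,*
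$$\mathbb E\|\hat f-f^\circ\|^2_{L^2(P_X)}\lesssim n^{-2/(2+\kappa)}\log^9(nl).$$
*If $P_X$ is uniform, $l\ge\sqrt n$ and $n$ is large, every estimator has worst-case risk*
$$\gtrsim\max\big(n^{-2\alpha/(2\alpha+1)},\,n^{-1/2}\big).$$

The proof is in Appendix D. The two bounds agree up to the logarithm whenever $\kappa=\max(2,1/\alpha)$. In Theorem 3 of Anonymous (n.d.), the power of $\log n$ is proportional to $dl$, so that bound is informative only when $n$ is exponential in $l$. Here, for fixed accuracy, a sample size polylogarithmic in $l$ suffices.

## 5 Token extraction

For $J\subseteq[l]$, call a measurable map $\pi:\Omega\to\Omega$ a *$J$-mask* if it leaves the tokens in $J$ unchanged. It may overwrite the other tokens in any way.

**Theorem 5 (Token extraction).** *Let $0<\alpha<1$, $p\ge2$ and $f\in MU^\alpha_{p,q}$. There are a set $J$ with $|J|\lesssim\min(l,\varepsilon^{-2})$ and a network $\Phi$, of either size in Theorem 1 with $r=2$, such that*
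$$\|f-\Phi\circ\pi\|_2\le\varepsilon\quad\text{for every $J$-mask }\pi.$$
*For $\varepsilon\le\varepsilon_0$, the order of $|J|$ is optimal in the worst case.*

The proof is in Appendix E. The extraction theorem of Anonymous (n.d.) lets the selected tokens depend on the input. However, it assumes geometrically increasing smoothness and retains every other token to precision of order $\varepsilon$. In Theorem 5 all tokens have the same smoothness, and those outside $J$ can be discarded entirely.

## 6 Conclusion

On the mixed smooth Besov balls covered by Theorem 1, the size of a Transformer needs to grow only logarithmically with the input length for $L^r$ approximation, and like $\sqrt{l\log l}$ for uniform approximation. In an explicit parameter range our bounds are optimal in accuracy and length together, up to logarithms. The advantage over fully connected networks arises because different tokens read different parts of one shared table.

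The best exponent outside that range remains open, as do the case $p<1$ and the case $r>p$ without condition (ii). Our lower bound also leaves room for a gain from a growing number of attention layers. The construction uses weights of high precision, and we have not addressed training.

## A Definition and results on the Haar expansion

In this appendix $0<\alpha<1$, and $i\in[D]$ indexes scalar variables.

For a dyadic interval $I\subseteq[0,1]$, let $h_I$ equal $1$ on its left half $I^-$, $-1$ on its right half, and $0$ elsewhere. An *atom of type* $(e,j)$, where $j\in\mathbb Z_{\ge0}^e$, is a product $\prod_{i\in e}h_{I_i}(x_i)$ with $|I_i|=2^{-j_i}$. Its *order* is $|e|$ and its *level* is $|j|=\sum_ij_i$. The $2^{|j|}$ atoms of one type have disjoint supports of equal measure. Hence any linear combination $u$ of them satisfies
$$\|u\|_r\le2^{\delta|j|}\|u\|_p.\tag{1}$$

Let $E_i$ denote integration over $x_i$. In one variable, let $Q_j$ be the orthogonal projection onto the span of the $h_I$ with $|I|=2^{-j}$. Let $Q_{e,j}$ apply $Q_{j_i}$ in each variable $i\in e$, and set
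$$f_{e,j}=\Big(\prod_{i\notin e}E_i\Big)Q_{e,j}f,\qquad\nabla_e=\prod_{i\in e}(\mathrm{Id}-E_i).$$

**Lemma 1.** *If $0\le\beta\le\alpha$ and $\mu(\beta)<\infty$, then*
$$\sum_j2^{\beta|j|}\|Q_{e,j}f\|_p\le\mu(\beta)^{|e|}|f|_e.$$

*Proof.* In one variable, $Q_j=V_j\Delta_{2^{-j-1}}$, where
$$V_ju=-\frac12\sum_{|I|=2^{-j}}\Big(\frac1{|I^-|}\int_{I^-}u\Big)h_I.$$
Jensen's inequality gives $\|V_j\|_{L^p\to L^p}\le2^{1/p-1}$. Operators in different variables commute, so Fubini's theorem yields
$$\|Q_{e,j}f\|_p\le2^{(1/p-1)|e|}\,w^e\big(f,(2^{-j_i-1})_{i\in e}\big).$$
The modulus is nondecreasing in each $t_i$, and
$$\int_{2^{-j-1}}^{2^{-j}}t^{-\alpha q-1}dt=2^{\alpha qj}\,\frac{2^{\alpha q}-1}{\alpha q}.$$
Summing over the boxes $\prod_i(2^{-j_i-1},2^{-j_i}]$ gives
$$\big\|(2^{\alpha|j|}\|Q_{e,j}f\|_p)_j\big\|_{\ell^q}\le\Big[2^{1/p-1}\Big(\frac{\alpha q}{2^{\alpha q}-1}\Big)^{1/q}\Big]^{|e|}|f|_e.$$
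For $q=\infty$, evaluate at $t_i=2^{-j_i-1}$ instead. Hölder's inequality, together with $\|\cdot\|_{\ell^1}\le\|\cdot\|_{\ell^q}$ if $q<1$, completes the proof. ∎

Dyadic averages converge in $L^1$. Lemma 1 therefore gives $\nabla_ef=\sum_jQ_{e,j}f$ and $f=\sum_{e,j}f_{e,j}$, with absolute convergence in $L^p$, and
$$\|\nabla_ef\|_p\le\mu(0)^{|e|}|f|_e.\tag{2}$$

If $\mu(0)>1$, this estimate does not allow us simply to drop the terms of high order. The next lemma reweights the terms of low order instead. It applies the interpolation method of Barvinok (2016, Section 2.2) to the noise operator.

**Lemma 2 (Reduction of the order).** *There are $k\lesssim K$ and real numbers $a_0,\dots,a_k$ with $|a_m|\lesssim2^m$ such that every $f\in MU^\alpha_{p,q}$ satisfies*
$$\Big\|f-\sum_{|e|\le k}a_{|e|}\sum_jf_{e,j}\Big\|_p\le\varepsilon.$$

*Proof.* Put $f^{[m]}=\sum_{|e|=m}\sum_jf_{e,j}$. Consider the polynomial, with values in complex $L^p$,
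$$P(z)=\prod_{i=1}^D\big(E_i+z(\mathrm{Id}-E_i)\big)f=\sum_mz^mf^{[m]}.$$
We have $P(1)=f$. For $t\in[0,1]$ and $w\in\mathbb C$,
$$P(t+w)=\sum_ew^{|e|}\prod_{i\notin e}\big((1-t)E_i+t\,\mathrm{Id}\big)\nabla_ef.$$
Each operator $(1-t)E_i+t\,\mathrm{Id}$ is a contraction. Let $\gamma=\min(1,1/\mu(0))$ and $U=\{z:\operatorname{dist}(z,[0,1])<\gamma\}$. By (2), $\|P(z)\|_p\le1$ on $U$. This domain does not depend on $D$.

Let $\psi$ be the Riemann map from the unit disc onto $U$ with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry its Taylor coefficients are real, and $\psi(s)=1$ for some $s\in(0,1)$. Write $P(\psi(w))=\sum_nc_nw^n$. Cauchy's estimate gives $\|c_n\|_p\le1$, so
$$\Big\|f-\sum_{n\le k}c_ns^n\Big\|_p\le\frac{s^{k+1}}{1-s}\le\varepsilon$$
for some $k\lesssim K$.

Let $b_{mn}$ be the coefficient of $w^n$ in $\psi^m$. Then $b_{mn}=0$ for $m>n$, and $|b_{mn}|\le2^m$ because $|\psi|\le2$. Since $c_n=\sum_{m\le n}b_{mn}f^{[m]}$, the numbers $a_m=\sum_{n\le k}b_{mn}s^n$ have the required properties. ∎

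**Lemma 3 (Sampling).** *Let $r\ge2$, $\beta>\delta$ and $1\le A\le2^{O(K)}$. Suppose $g=\sum_{e,j}g_{e,j}$, where $g_{e,j}$ is a combination of atoms of type $(e,j)$ and*
$$\sum_{e,j}2^{\beta|j|}\|g_{e,j}\|_p\le A.$$
*Then $g$ is within $\varepsilon$ in $L^r$ of a sum of*
$$O\big(vK^3(A/\varepsilon)^{\max(2,1/\beta)}\big)$$
*multiples of atoms, where $v=1$ for $r<\infty$ and $v=DK$ for $r=\infty$. These atoms occur in $g$, their levels are $O(K)$, and their coefficients are bounded by $2^{O(K)}$.*

*Proof.* By (1), discarding all levels above $n$ costs at most $2^{-(\beta-\delta)n}A$. This is at most $\varepsilon/3$ for some $n\lesssim K$.

Arrange the coefficients of each remaining $g_{e,j}$ by decreasing modulus. The coefficient of rank $s$ has modulus at most $(2^{|j|}/s)^{1/p}\|g_{e,j}\|_p$. For $0\le t\le|j|$, let $g_{e,j,t}$ collect the ranks in $[2^t,2^{t+1})$. This piece has at most $2^t$ atoms, and its support has measure at most $2^{t-|j|}$. Hence
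$$\|g_{e,j,t}\|_r\le2^{(|j|-t)(1/p-1/r)}\|g_{e,j}\|_p\le2^{\beta(|j|-t)}\|g_{e,j}\|_p,$$
and $A_t:=\sum_{e,j}\|g_{e,j,t}\|_r\le2^{-\beta t}A$. Choose $t_0$ with $2^{t_0}\asymp(A/\varepsilon)^{1/\beta}$ so that discarding all $t>t_0$ costs at most $\varepsilon/3$.

For each $t\le t_0$ with $A_t>0$ we use Maurey's empirical method (Pisier, 1981). Let $Z$ equal $A_tg_{e,j,t}/\|g_{e,j,t}\|_r$ with probability $\|g_{e,j,t}\|_r/A_t$. Then $\mathbb EZ=\sum_{e,j}g_{e,j,t}$ and $\|Z\|_r=A_t$. The average of $m$ independent copies has, for some realization, error at most $CA_t\sqrt{v/m}$. For $2\le r<\infty$ this follows from symmetrization and the type 2 inequality in $L^r$. For $r=\infty$, all pieces are constant on the $2^{D(n+1)}$ dyadic cubes of side $2^{-n-1}$, so it follows from Hoeffding's inequality and a union bound.

Take $m_t=\lceil Cv(t_0+1)^2(2^{-\beta t}A/\varepsilon)^2\rceil$ with $C$ large. The sampling errors then total at most $\varepsilon/3$. The number of terms is at most
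$$\sum_{t\le t_0}2^tm_t\lesssim2^{t_0}+vK^2(A/\varepsilon)^2\sum_{t\le t_0}2^{(1-2\beta)t}\lesssim vK^3(A/\varepsilon)^{\max(2,1/\beta)}.$$
Every coefficient is bounded by $\|Z\|_\infty\le2^nA$. ∎

**Proposition 1.** *In either case of Theorem 1, each $f\in MU^\alpha_{p,q}$ is within $\varepsilon$ in $L^r$ of a sum of $O(N)$ multiples of atoms that occur in $f$. The orders and levels are $O(K)$, and the coefficients are bounded by $2^{O(K)}$.*

*Proof.* It suffices to obtain error $3\varepsilon$.

In case (ii), Lemma 1 and (1) show that discarding the orders above $k$ costs at most $\mu(\beta)^k$ in $L^r$. This is at most $\varepsilon$ for some $k\lesssim K$. Apply Lemma 3 to the remaining sum with $A=1$.

In case (i), let $g$ be the approximant in Lemma 2. Its orders are $O(K)$, so Lemma 1 gives
$$\sum_{e,j}2^{\alpha|j|/2}\|g_{e,j}\|_p\le2^{O(K)}.$$
We can therefore discard the levels above some $n\lesssim K$ at cost $\varepsilon$ in $L^p$. On the remaining levels $\|g_{e,j}\|_\infty\le2^n\|g_{e,j}\|_p$, and hence
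$$\sum_{e,\,|j|\le n}2^{|j|/2}\|g_{e,j}\|_\infty\le\varepsilon^{-C_0}$$
with $C_0=C_0(\alpha,p,q)$. Apply Lemma 3 with $p=\infty$, $\beta=1/2$ and $\max(r,2)$ in place of $r$. This gives $\kappa=2+2C_0$. The first two errors are also at most $\varepsilon$ in $L^r$, because $r\le p$. ∎

## B Sub-networks

A *circuit* is an acyclic network whose gates compute affine functions of inputs and earlier gates, optionally followed by $(\cdot)_+$. All coefficients lie in $[-1,1]$. Its *size* is the number of gates and nonzero coefficients.

A circuit of size $s$ and depth $L$ is realized by $L$ dense layers with $O(s)$ weights and $O(s)$ fresh coordinates. For a gate with pre-activation $u$, write $u$ and $-u$ into two coordinates that were zero. Later layers can read $u_+$ and $u=u_+-(-u)_+$, and the residual connection preserves all earlier values. Our circuit inputs are always nonnegative or supplied as such pairs.

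We use two standard circuits, each of size and depth $O(s)$. Repeated doubling multiplies by any constant of modulus at most $2^s$. The construction of Yarotsky (2017, Propositions 2 and 3), whose weights are bounded by an absolute constant, multiplies two numbers in $[-1,1]$ with error at most $2^{-s}$. We clip its output to $[-1,1]$.

The next lemma is a form of bit extraction (Bartlett et al., 1998; Yarotsky, 2018), with a base-four code as in Siegelmann & Sontag (1995). Kajitsuka & Sato (2025) use bit extraction for memorization by Transformers.

**Lemma 4 (Shared table).** *Let $1\le m\le l'\le l$ and $w_1,\dots,w_{l'}\in\{0,1\}^u$, and put $w_i=0$ for $i>l'$. There is a circuit of size $O(l'/m+mu+\log(2l))$ and depth $O(mu+\log(2l))$ that maps $i/l$ to $w_i$ for every $i\in[l]$.*

*Proof.* Put $G=\lceil l'/m\rceil$. For $0\le t<G$, encode the concatenation $b_1\cdots b_{mu}$ of $w_{tm+1},\dots,w_{tm+m}$ by $y_t=\sum_sb_s4^{-s}$. Let $y_G=0$. For $1\le t\le G$ with $tm<l$, and $z=i/l$,
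$$\sigma_t:=\big(z-tm/l\big)_+-\big(z-(tm+1)/l\big)_+=l^{-1}\mathbf 1\{i>tm\}.$$
With sums over these $t$, compute
$$y=y_0+l\sum_t(y_t-y_{t-1})\sigma_t,\qquad o=lz-1-ml\sum_t\sigma_t.$$
This takes size $O(G+\log(2l))$ and depth $O(\log(2l))$. If $i\le Gm$, then $y$ encodes the group containing $i$, and $o\in\{0,\dots,m-1\}$ is the offset of $i$ in it. Otherwise $y=0$.

The update $b=(8y-1)_+-(8y-2)_+$, followed by $y\leftarrow4y-b$, extracts the leading bit exactly. Repeat it $mu$ times. Bit $s$ of $w_i$ then equals
$$\sum_{a=0}^{m-1}\big(b_{au+s}-|o-a|\big)_+,$$
where the numbers $o-a$ are obtained by successive decrements. These steps have size and depth $O(mu)$. ∎

For $0<\eta<1$ and $U$ uniform on $\Omega$, define
$$g^\eta(x)=\mathbb E\,g\big((1-\eta)x+\eta U\big).$$

**Proposition 2 (Evaluation of a sum by the tokens).** *Let $g$ be a sum of $N\le2^{O(\lambda)}$ multiples of atoms, with orders and levels $O(K)$ and coefficients bounded by $c_{\max}=2^{O(K)}$. Let $\eta\ge2^{-O(\lambda)}$. For either size in Theorem 1 there is a network $\Phi$ with $T=3$, $B=1$ and $\sup_\Omega|\Phi-g^\eta|\le\varepsilon$.*

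*Proof.* Smoothing acts separately on the factors of an atom. For $I=[a,b)$,
$$h_I^\eta(y)=\frac{\Lambda((1-\eta)y+\eta)-\Lambda((1-\eta)y)}\eta,\tag{3}$$
where $\Lambda(y)=(y-a)_+-2(y-\frac{a+b}2)_++(y-b)_+$. This function takes values in $[-1,1]$ and is $2/\eta$-Lipschitz. Pad all atoms to the same number $k\lesssim K$ of factors, with $k\ge1$. A factor is (3) plus a flag bit. A padding factor has $a=b$ and flag $1$, and all other factors have flag $0$.

Give each token $\rho=\lceil N/l\rceil$ slots, and place the terms in the slots of the first $l'=\lceil N/\rho\rceil$ tokens. Then $l'\le l$ and $l'\rho\le2N$. Fix the working accuracy
$$\tau=\frac{\varepsilon\eta}{3(k+1)l\rho\,c_{\max}}\ge2^{-O(\lambda)},$$
where we may assume $c_{\max}\ge1$.

A term is described by a record of $u_0=O(K\lambda)$ bits. The record contains the positive and negative parts of the coefficient divided by $c_{\max}$, to accuracy $\tau$. For each factor it contains the token index, a one-hot vector $\chi\in\{0,1\}^d$ for the feature, the endpoints $a,b$, and the flag. Empty slots have the zero record, which describes the zero term.

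**First block: decoding.** The attention weights of this block are zero. Each token obtains its records from Lemma 4.

- For size (a), use one table per slot, with $m=1$ and $u=u_0$. The total size is $O(N+\rho u_0)$ and the depth is $O(u_0)$.
- For size (b), use a single table with $u=\rho u_0$ and $m=\lceil\sqrt{l'/u}\rceil$. Its size is $O(\sqrt{Nu_0}+\rho u_0)$.

Token $j$ also computes a key $(j/l,s_j)$ with $|s_j-(j/l)^2|\le1/(4l^2)$. For each of its factors, with stored token index $\nu$, it computes the query $(2\theta\nu/l,-\theta)$, where $\theta=2l^2\ln(l/\tau)$. Each key or query costs $O(\lambda)$ gates.

**Second block: evaluation.** Use one head for each of the $\rho k$ factors, with these keys and queries and with value $x_j$. Each head writes into $d$ fresh coordinates and needs $O(d)$ weights, all equal to one. The score of token $j$ is within $\theta/(4l^2)$ of
$$\theta\big(\nu^2-(j-\nu)^2\big)/l^2.$$
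Thus token $\nu$ leads every other token by at least $\theta/(2l^2)$. The head returns $\hat x\in[0,1]^d$ with
$$\|\hat x-x_\nu\|_\infty\le l\exp\big(-\theta/(2l^2)\big)=\tau.$$
For padding factors and empty slots the returned value is irrelevant, since $a=b$.

The dense layers select the feature as $\sum_c(\hat x_c+\chi_c-1)_+$ and evaluate the factors using (3). They multiply the $k$ factors and the normalized coefficient, with error $\tau$ per multiplication, and add up the slots. This takes size $O(\rho K\lambda)$ and depth $O(K\lambda)$. The error per slot is at most $2k\tau/\eta+(k+1)\tau\le3(k+1)\tau/\eta$.

**Third block: summation.** One head with zero scores averages the results over the tokens. Dense layers multiply the average by $l\,c_{\max}$. The total error is at most $\varepsilon$ by the choice of $\tau$. Adding the sizes proves (a) and (b), and $L,W,H$ are bounded by a constant times the total size. ∎

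## C Proof of the statements of Section 3

*Proof of Theorem 1.* Let $g$ be given by Proposition 1. By Proposition 2, it suffices to find $\eta\ge2^{-O(\lambda)}$ with $\|f-g^\eta\|_r\le3\varepsilon$. We then replace $\varepsilon$ by $\varepsilon/4$.

Suppose $r<\infty$. An atom of order $k$ agrees with its smoothed version outside a set of measure $6k\eta$. Hence
$$\|g-g^\eta\|_r\lesssim N2^{O(K)}(K\eta)^{1/r},$$
which is at most $\varepsilon$ for $\eta=2^{-C\lambda}$ with $C$ large.

Suppose $r=\infty$. In both cases $\alpha>1/p$, so $f$ has a continuous representative by the standard embedding of $MB^\alpha_{p,q}$ into $C(\Omega)$ (see Dũng, 2011). The function $g$ is constant on the cells of a dyadic grid of mesh $2^{-O(K)}$. Its value on a cell is within $\varepsilon$ of $f$ throughout the closed cell.

Take $\eta$ to be half the mesh. The cube $(1-\eta)x+\eta\Omega$ contains $x$, and each of its sides contains at most one grid value. The closures of the cells that meet it in positive measure therefore share a point $y$, and one of them contains $x$. It follows that $|g^\eta(x)-f(y)|\le\varepsilon$ and $|f(y)-f(x)|\le2\varepsilon$. ∎

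For the lower bounds we need a covering estimate that is independent of $l$ and accounts for the variation of the attention scores.

**Lemma 5 (Covering number).** *Put $\Gamma=\min\{S\log(1+B),\,(L+T)\log(1+BS)\}$. For $0<\tau\le1$,*
$$\log\mathcal N\big(\tau,\mathbf{TN}(L,T,W,H,S,B),\|\cdot\|_\infty\big)\lesssim S\big(T\Gamma+\log(1/\tau)\big).$$

*Proof.* Delete all zero layers, zero heads and unused coordinates. At most $S$ layers, $S$ heads and $2S+d+2$ coordinates remain. Up to relabelling there are thus $\exp(O(S\log(2S)))$ patterns of layers and nonzero entries, and $\log(2S)\lesssim\Gamma$.

Fix a nonempty pattern with $s_t\ge1$ entries in layer $t$. Put $b_t=1+Bs_t$ and $Z=\prod_tb_t^2\ge4$. Then $B\le Z$ and $\log Z\le2\Gamma$. We measure states by the maximum over tokens and coordinates. Layer $t$ multiplies $\max(1,\|z\|)$ by at most $b_t^2$, so all states are bounded by $Z$.

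Consider two parameter vectors at maximum distance $\zeta$, and two inputs to layer $t$ at distance $\Delta$. A dense layer gives outputs at distance at most $b_t(\Delta+Z\zeta)$. In an attention layer, the scores differ by at most $2b_t^2(Z\Delta+Z^2\zeta)$. Softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$, so the outputs differ by at most
$$\Delta+b_t^2\Delta+2b_t^2Z\zeta+4b_t^4Z(Z\Delta+Z^2\zeta)\le Z^7(\Delta+\zeta).$$
The quantity $\Delta+Z\zeta$ therefore grows by a factor at most $b_t^2$ in a dense layer and $Z^8$ in an attention layer. The final outputs differ by at most $Z^{10T}\zeta$. A grid of spacing $\tau Z^{-10T}$ in $[-B,B]^S$ gives the claim. ∎

Suppose the target class contains $\exp(M)$ functions at mutual $L^r$ distance more than $4\varepsilon$, and that $R_r\le\varepsilon$. Lemma 5 with $\tau=\varepsilon/2$ gives $M\lesssim S^2T\log(1+B)+SK$. Consequently,
$$M\gtrsim K^2\quad\Longrightarrow\quad S^2T\log(1+B)\gtrsim M.\tag{4}$$

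By the Gilbert–Varshamov bound, $\{\pm1\}^m$ contains at least $\exp(m/8)$ vectors at mutual Hamming distance at least $m/4$. All sign vectors $\sigma$ below range over such codes. Let $t_i$ be the first feature of token $i$, and put $y_i=2t_i-1$. Khintchine's inequality gives
$$\Big\|\sum_{i\in J}\pm y_i\Big\|_1\gtrsim|J|^{1/2}.\tag{5}$$

*Proof of Theorem 2.* Let $f$ be a combination of the monomials $y_i$ and $y_iy_j$, $i\ne j$. Its modulus at scale $s$ satisfies $w^e(f,s)\le a_e\prod_{i\in e}2s_i$, where $a_e$ is the sum of the absolute coefficients of the monomials containing all variables in $e$. Each monomial contributes to at most four sets $e$. Since $\alpha<1$, such an $f$ lies in $MU^\alpha_{p,q}$ whenever its absolute coefficients sum to at most a small constant $c$.

(a) We use five families. The last three concern $r=\infty$. We write $l'=\lfloor l/2\rfloor$.

*Family 1.* Let $\phi(t)=\min(t,1-t)_+$ and
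$$u_\sigma(t)=cm^{-\alpha}\sum_{\nu=1}^m\sigma_\nu\phi(mt-\nu+1).$$
Its modulus at scale $s$ is $O(cm^{-\alpha}\min(1,ms))$, so $u_\sigma(t_1)$ lies in the ball. Mutual $L^1$ distances are $\gtrsim m^{-\alpha}$. Taking $m$ to be a small multiple of $\varepsilon^{-1/\alpha}$ gives $M\gtrsim\varepsilon^{-1/\alpha}$.

*Family 2.* For $m\le l$, take $(c/m)\sum_{i\le m}\sigma_iy_i$. By (5), mutual $L^1$ distances are $\gtrsim m^{-1/2}$. This gives $M\gtrsim\min(l,\varepsilon^{-2})$.

*Family 3.* Take $l^{-1}\sum_{i\le l}u_{\sigma^i}(t_i)$, with $\sigma=(\sigma^i)$ in a code of length $lm$. These functions lie in the ball, because each nonempty $e$ receives a contribution from at most one summand. Two of them differ in at least $l/4$ summands. Oscillations in separate variables add, so their uniform distance is $\gtrsim m^{-\alpha}$. This gives $M\gtrsim l\varepsilon^{-1/\alpha}$, which also settles the case of bounded $l$.

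*Family 4.* For $m\le l'$, take
$$\frac c{l'm}\sum_{i\le l'}\sum_{j\le m}\sigma_{ij}\,y_iy_{l'+j}.$$
Suppose two sign matrices differ in $n_i$ entries of row $i$. Choose the $y_{l'+j}$ as random signs, and then choose each $y_i$ optimally. By Khintchine's inequality the uniform distance is
$$\gtrsim\frac1{l'm}\sum_i\sqrt{n_i}\ge\frac1{l'm^{3/2}}\sum_in_i\gtrsim m^{-1/2}.$$
This gives $M\gtrsim l\min(l,\varepsilon^{-2})$.

*Family 5.* For maps $\pi:[l']\to[l']$, take $(c/l')\sum_iy_iy_{l'+\pi(i)}$. Greedy selection gives at least $(l')^{l'/2}2^{-l'}$ maps, any two of which differ in at least $l'/2$ places. The same choice of signs shows that mutual uniform distances are at least $c/2$. This gives $M\gtrsim l\log l$ for large $l$.

Apply (4) to the largest admissible family, for which $M\gtrsim\varepsilon^{-1/\alpha}\gtrsim K^2$.

(b) Let $f=(c/m)\sum_{i\le m}y_i$. Suppose $g$ ignores a set $J\subseteq[m]$ of at least $m/2$ tokens. Reflecting $y_i\mapsto-y_i$ for $i\in J$ preserves $g$ and Lebesgue measure, so
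$$\|f-g\|_r\ge\frac cm\Big\|\sum_{i\in J}y_i\Big\|_r.$$
The right side is $\gtrsim m^{-1/2}$ by (5), and it is at least $c/2$ if $r=\infty$. Take $m=\min(l,\lfloor c'\varepsilon^{-2}\rfloor)$ with $c'$ small if $r<\infty$, and $m=l$ if $r=\infty$. ∎

*Proof of Corollary 1.* For (a), use Theorem 1(b) in case (i), where $N/l$ dep~ends only on $\varepsilon$, together with Theorem 2(a). For (b), the condition $l\ge\varepsilon^{-\kappa}$ gives $\min(l,\varepsilon^{-2})=\varepsilon^{-2}$ and $\lceil N/l\rceil\lesssim K^2\sqrt N$. Substitute these into the same two theorems. ∎

*Proof of Theorem 3.* For $\alpha\ge1$, the differences in Definition 1 have order at least two. The Besov norm of a multilinear polynomial is thus its $L^p$ norm. These polynomials form a space of dimension $2^D$. By comparing volumes, its $L^p$ unit ball contains $2^{2^D}$ points at mutual distance at least $1/2$. For $r\ge p$, the second claim follows from (4) at a fixed accuracy.

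For general $r$, consider the multilinear polynomials
$$f_\sigma=\frac12\operatorname{Im}\prod_{i=1}^l\Big(1+\frac{\sqrt{-1}\,\sigma_iy_i}{\sqrt l}\Big).$$
They satisfy $|f_\sigma|\le\frac12(1+1/l)^{l/2}\le1$. The orthogonal projection of $f_\sigma$ onto the span of the $y_i$ is $\sum_i\sigma_iy_i/(2\sqrt l)$. Hence distinct code words give $\|f_\sigma-f_{\sigma'}\|_2^2\ge1/12$, and boundedness gives $\|f_\sigma-f_{\sigma'}\|_1\ge1/24$. Apply (4) with $M=l/8$. ∎

*Proof of the claim in Remark 2.* Fix $k\le D$ scalar variables. Let
$$f_\sigma=c^k2^{-\alpha n}\sum_h\sigma_hh,$$
where $h$ ranges over all atoms of order $k$ and level $n$ in these variables. For one type $j$, the signed sum of atoms has $e$-th modulus in $L^2$ at most $\prod_{i\in e}2\min(1,2^{j_i+1}s_i)^{1/2}$ at scale $s$. Indeed, its mixed difference vanishes unless a grid point is crossed in each variable of $e$.

For $0<\alpha<1/2$, the series
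$$\sum_{j\ge0}(2^js)^{-\alpha}\min(1,2^{j+1}s)^{1/2}\qquad\text{and}\qquad\sum_{j\ge0}2^{-\alpha j}$$
are bounded uniformly in $s\in(0,1]$. Summing over $j$ and $e$ shows that the Besov norm of $f_\sigma$ is at most $(Cc)^k\le1$ for small $c$.

By orthogonality, mutual $L^2$ distances are at least $c^k2^{-\alpha n}$. For $n=ak$ with an integer $a$, the number of atoms is $2^n\binom{n+k-1}{k-1}\ge2^{ak}a^{k-1}$. With $\varepsilon=c^k2^{-\alpha ak}/5$ we obtain
$$\liminf_{k\to\infty}\frac{\log_2M}{\log_2(1/\varepsilon)}\ge\frac{a+\log_2a}{\alpha a+\log_2(1/c)}.$$
This exceeds $1/\alpha$ for large $a$, and (4) proves the claim. ∎

## D Proof of the statements of Section 4

*Proof of Theorem 4.* We use the oracle inequality of Schmidt-Hieber (2020, Lemma 4). If $f^\circ$ and all members of a class $\mathcal F$ are bounded by $F$, then least squares over $\mathcal F$ satisfies
$$\mathbb E\|\hat f-f^\circ\|_{L^2(P_X)}^2\lesssim\inf_{g\in\mathcal F}\|g-f^\circ\|^2_{L^2(P_X)}+\frac{1+\log\mathcal N(1/n,\mathcal F,\|\cdot\|_\infty)}n.$$
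Clipping increases neither the approximation error nor the covering number. Theorem 1 and the density bound make the first term $O(\varepsilon^2)$.

Choice (a) has $S\lesssim\varepsilon^{-\kappa}\lambda^6$ and $L\lesssim\lambda^2$. Hence $\Gamma\lesssim\lambda^3$, and Lemma 5 bounds the second term by $O(\varepsilon^{-\kappa}\lambda^9/n)$. Since $\lambda\asymp\log(nl)$, the upper bound follows.

For the lower bound, use Family 1 with $m=\lceil n^{1/(2\alpha+1)}\rceil$ and Family 2 with $m=\lceil\sqrt n\rceil\le l$. Each family is bounded by one and has at least $\exp(m/8)$ members. All mutual squared $L^2$ distances are of order $c^2m/n$, so the Kullback–Leibler divergences between the sample laws are $O(c^2m)$. For small $c$ and large $n$, Fano's inequality (Tsybakov, 2009, Chapter 2) gives risk $\gtrsim m/n$. The two choices of $m$ yield the two stated rates. ∎

## E Proof of the statements of Section 5

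*Proof of Theorem 5.* For token $i$, let $a_i$ be the sum of $\|\nabla_{\{s\}}f\|_2$ over its $d$ scalar variables $s$. By (2) and $p\ge2$, we have $\sum_ia_i\le\mu(0)$.

Let $J$ consist of the $t=\min(l,\lceil\mu(0)^2\varepsilon^{-2}\rceil)$ tokens with the largest $a_i$. Let $f_J$ be obtained from $f$ by integrating out the other tokens. If $t=l$, then $f_J=f$. Otherwise the Efron–Stein inequality (Efron & Stein, 1981), applied conditionally on the tokens in $J$, gives
$$\|f-f_J\|_2^2\le\sum_{i\notin J}a_i^2\le\frac{\mu(0)}t\sum_ia_i\le\varepsilon^2.$$

Integration is an $L^p$ contraction and commutes with differences in the retained variables. Differences of $f_J$ in the other variables vanish. Thus $f_J\in MU^\alpha_{p,q}$.

Apply the proof of Theorem 1 to $f_J$. Proposition 1 uses only atoms that occur in $f_J$, so the resulting function $g^\eta$ depends only on the tokens in $J$. Proposition 2 gives $\sup_\Omega|\Phi-g^\eta|\le\varepsilon$. Every $J$-mask $\pi$ satisfies $g^\eta\circ\pi=g^\eta$, and therefore
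$$\|f-\Phi\circ\pi\|_2\le\|f-f_J\|_2+\|f_J-g^\eta\|_2+\sup_\Omega|g^\eta-\Phi|\le5\varepsilon.$$
Replacing $\varepsilon$ by $\varepsilon/5$ proves the upper bound.

For the mask that sets all other tokens to zero, $\Phi\circ\pi$ depends only on the tokens in $J$. Optimality therefore follows from Theorem 2(b). ∎
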